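# Almost Convex Functions: The Limits of Duality and the Cost of Recognition

Claude

*Autonomous unpublished manuscript*

**Summary.** Boţ, Grad and Wanka extended Fenchel's duality theorem to almost convex functions. We determine how far this hypothesis can be relaxed, and prove lower bounds for testing any relaxation. A proper function whose domain has non-empty relative interior satisfies Fenchel duality with every convex partner, under the usual qualification condition, exactly when it is *radially almost convex*, a weaker property introduced here. We then consider piecewise affine functions given by Boolean formulae in rational linear inequalities, the dimension being part of the input. For these, deciding convexity is coNP-complete, deciding almost convexity is $\Theta_2^p$-complete under non-uniform reductions, and deciding radial almost convexity is $\Pi_2^p$-complete. The $\Theta_2^p$ lower bound holds for every hypothesis that follows from almost convexity and guarantees this duality. Finally, no deterministic black-box many-one reduction can show that almost convexity is NP-hard.

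**Key words:** Fenchel duality, conjugate functions, almost convex functions, closely convex functions, computational complexity

**AMS subject classification.** 26B25, 49N15, 68Q17, 90C60

## 1 Introduction

Many theorems of convex analysis survive some loss of convexity. Boţ, Grad and Wanka [6] proved that the conjugate formulae for sums and linear precompositions, and Fenchel's duality theorem, hold for the almost convex functions of Frenk and Kassay [8]. These functions may be irregular on the relative boundary of their domains. Their calculus was developed further in [9], [10] and [11], where such sets and functions are called nearly convex. We keep the terminology of [6].

A weaker hypothesis is more useful when it can still be checked. Convexity is known to be hard to recognize for quartic polynomials [1], signomials [20] and semialgebraic sets [7], and a different weakening of it was studied for constraint satisfaction in [5]. Still, a failure of convexity is always shown by one violated inequality. We know of no earlier work on recognizing almost convexity.

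We first find the largest class of functions that can replace the almost convex ones in Fenchel's theorem, when the partner is an arbitrary convex function. We then classify the hypotheses involved for piecewise affine functions given by Boolean formulae, in unbounded dimension.

| Hypothesis | Complexity |
|---|---|
| convex, nearly convex | coNP-complete |
| almost convex, closely convex | $\Theta_2^p$-complete (non-uniform reductions) |
| any consequence of almost convexity that guarantees duality | $\Theta_2^p$-hard (non-uniform reductions) |
| radially almost convex | $\Pi_2^p$-complete |

The first row is elementary and serves for comparison. The other rows show that, unless the polynomial hierarchy collapses, neither the duality theorem of [6] nor any improvement of it has a hypothesis as easy to test as convexity.

The $\Theta_2^p$ lower bound encodes the uniqueness of an optimal solution (cf. [12]) in the dimension of a set, and uses hashing in the manner of Valiant and Vazirani [16]. We also prove, by means of Tverberg's theorem, that black-box reductions cannot do without the randomness. This is a geometric counterpart of an oracle result of Blass and Gurevich [4] on unique satisfiability.

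There are five sections. After the preliminaries, Section 3 deals with conjugacy and duality and Section 4 with complexity. Conclusions close the paper.

## 2 Preliminaries

We write $\operatorname{cl}$, $\operatorname{ri}$, $\operatorname{co}$ and $\operatorname{aff}$ for the closure, relative interior, convex hull and affine hull, and $\dim X$ for the dimension of $\operatorname{aff}(X)$. The indicator function of $X$ is $\delta_X$, and $f^*$ is the conjugate of $f$. Fenchel duality is the equality

$$\inf_{x}\,[f(x)+g(x)]=\sup_{q}\,\{-f^*(q)-g^*(-q)\},\tag{1}$$

considered under the qualification condition

$$\operatorname{ri}(\operatorname{dom} f)\cap\operatorname{ri}(\operatorname{dom} g)\neq\emptyset.\tag{2}$$

**Definition 1.** ([2], [6], [8]) *A function $f:\mathbb R^n\to\overline{\mathbb R}$ with epigraph $E$ is called*

*(i) closely convex if $\operatorname{cl}(E)$ is convex,*

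*(ii) almost convex if moreover $\operatorname{ri}(\operatorname{cl}(E))\subseteq E$,*

*(iii) nearly convex if $\alpha E+(1-\alpha)E\subseteq E$ for some $\alpha\in\,]0,1[$.*

Condition (ii) is equivalent to $\operatorname{ri}(\operatorname{co}(E))\subseteq E$. We call any set with this property *almost convex*. Then $\delta_X$ is almost convex exactly when $X$ is.

For a proper $f$, let $F$ be its largest convex minorant and put $D=\operatorname{ri}(\operatorname{co}(\operatorname{dom} f))$. We have $F^*=f^*$ and $\operatorname{ri}(\operatorname{dom} f)\subseteq D=\operatorname{ri}(\operatorname{dom}F)$. Either $F=-\infty$ on $D$, or $F$ is proper and Lipschitz on the compact subsets of $D$ (Theorems 7.2 and 10.4 in [13]). By Lemma 7.3 in [13],

$$\operatorname{ri}(\operatorname{co}(\operatorname{epi} f))=\{(z,r):z\in D,\ r>F(z)\}.\tag{3}$$

Hence a proper $f$ is almost convex if and only if $f=F$ on $D$. It is closely convex if and only if the set (3) lies in $\operatorname{cl}(\operatorname{epi} f)$.

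**Lemma 1.** *If $X\subseteq\mathbb R^d$, each $z\in\operatorname{ri}(\operatorname{co}(X))$ is a convex combination, with positive weights, of at most $(d+1)^2$ points of $X$ whose affine hull is $\operatorname{aff}(X)$.*

*Proof.* The point $z$ is the barycentre of a simplex of dimension $\dim X$ contained in $\operatorname{co}(X)$. Apply Carathéodory's theorem to its vertices. □

**Definition 2.** *A function is piecewise affine if it has the form*

$$f(x)=\min\{\ell_j(x):1\le j\le k,\ \varphi_j(x)\text{ is true}\},\qquad \min\emptyset=+\infty,$$

*where the $\ell_j$ are affine and the $\varphi_j$ are Boolean formulae whose atoms are affine inequalities.*

When such a function is the input of a decision problem, all its coefficients are rational and written in binary.

Fix the sign ($+$, $0$ or $-$) of every affine function occurring in an atom and of every difference $\ell_j-\ell_{j'}$. The resulting non-empty sets are the *cells* of $f$. They are relatively open and convex, and they partition $\mathbb R^n$. On each cell, $f$ is affine or identically $+\infty$. Given a sign vector, linear programming decides in polynomial time whether it defines a cell. The affine hull of the cell and the restriction of $f$ to it are then immediate.

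The class $\Theta_2^p$ consists of the problems solvable in polynomial time with one round of parallel NP queries. The class $\Pi_2^p$ consists of the complements of the problems in $\mathrm{NP}^{\mathrm{NP}}$. Thus $\mathrm{NP}\cup\mathrm{coNP}\subseteq\Theta_2^p\subseteq\Pi_2^p$. Reductions are polynomial-time many-one reductions. A *non-uniform* reduction may also use advice of polynomial length that depends only on the length of the input. We need the following known results.

**Lemma 2.**

*(i)* ([17], [18]) *Given Boolean formulae $\varphi_1,\dots,\varphi_k$ with $\varphi_1$ satisfiable, it is $\Theta_2^p$-complete to decide whether the last satisfiable one has odd index.*

*(ii)* ([14]) *It is $\Pi_2^p$-complete to decide whether $\forall a\in\{0,1\}^n\ \exists b\in\{0,1\}^m\ \varphi(a,b)$.*

*(iii)* ([3]) *If $r\ge4$ is even and $Z$ is a sum of $r$-wise independent $[0,1]$-valued random variables with $\mathbb EZ=\mu>0$, then*
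$$\Pr[|Z-\mu|\ge\mu]\le8\big((r\mu+r^2)/\mu^2\big)^{r/2}.$$

*(iv)* ([15]) *Any family of at least $q(d+1)+1$ points of $\mathbb R^d$ can be divided into $q+1$ parts whose convex hulls have a common point.*

## 3 Conjugacy and Fenchel duality beyond almost convexity

The proof of Theorem 3 in [6] moves along segments directed towards a qualified point. This suggests the following notion.

**Definition 3.** *A proper function $f$ is radially almost convex if $\operatorname{ri}(\operatorname{dom} f)\ne\emptyset$ and*

$$\liminf_{\lambda\downarrow0}f(z+\lambda(x-z))=F(z)\qquad\forall x\in\operatorname{ri}(\operatorname{dom} f)\ \ \forall z\in D.\tag{4}$$

*Remark 1.* Taking $z=x$ in (4) shows that $F$ is proper. By (3) and (4), a radially almost convex function is closely convex. A proper almost convex function is radially almost convex, because it agrees on $D$ with the relatively continuous function $F$. For almost convex functions and for piecewise affine ones, the lower limit in (4) is a limit.

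*Example 1.* Let $Y\ne\emptyset$ be a finite union of proper affine subspaces of $\mathbb R^n$. A line through a point outside $Y$ meets $Y$ finitely often. So $\delta_{\mathbb R^n\setminus Y}$ is radially almost convex, although it is not almost convex. If instead $Y$ is a closed ray in $\mathbb R^2$, this function is closely convex, but (4) fails for $z$ inside the ray and $x$ on the opposite ray.

The next statement contains Theorems 3–7 of [6] for proper functions.

**Theorem 1.** *For $i=1,\dots,k$, let $f_i:\mathbb R^{n_i}\to\overline{\mathbb R}$ be radially almost convex and let $A_i:\mathbb R^n\to\mathbb R^{n_i}$ be linear. Suppose that $f_2,\dots,f_k$ are each almost convex or piecewise affine, and that some $x'$ satisfies $A_ix'\in\operatorname{ri}(\operatorname{dom} f_i)$ for all $i$. Then for every $p\in\mathbb R^n$*

$$\Big(\sum_{i}f_i\circ A_i\Big)^*(p)=\inf\Big\{\sum_i f_i^*(q_i):\sum_iA_i^*q_i=p\Big\},$$

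*and the infimum is attained whenever it is finite.*

*Proof.* Let $F_i$ be the largest convex minorant of $f_i$. Put $h=\sum_if_i\circ A_i$ and $H=\sum_iF_i\circ A_i$, so that $h^*\le H^*$.

Take $x\in\operatorname{dom}H$ and $\mu\in\,]0,1]$, and let $z=(1-\mu)x+\mu x'$. Then $A_iz\in\operatorname{ri}(\operatorname{dom}F_i)$ for all $i$. By (4) and Remark 1,

$$\liminf_{\lambda\downarrow0}h(z+\lambda(x'-z))=H(z)\le(1-\mu)H(x)+\mu H(x').$$

Therefore $h^*(p)\ge p^Tz-(1-\mu)H(x)-\mu H(x')$. Letting $\mu\downarrow0$ and taking the supremum over $x$ gives $h^*=H^*$. It remains to apply Theorems 16.3 and 16.4 in [13] to the proper convex functions $F_i$, and to use $F_i^*=f_i^*$. □

No further weakening is possible.

**Theorem 2.** *Let $f$ be proper with $\operatorname{ri}(\operatorname{dom} f)\ne\emptyset$. If (1) holds for every proper polyhedral convex $g$ satisfying (2), then $f$ is radially almost convex.*

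*Proof.* Let $x\in\operatorname{ri}(\operatorname{dom} f)$. For $g=\delta_{\{x\}}$, equality (1) reads $f(x)=f^{**}(x)$. Since $f^{**}\le F\le f$, we obtain $F(x)=f(x)$. Thus $F$ is proper and (4) holds for $z=x$.

Now take $z\in D\setminus\{x\}$ and write $z_\lambda=z+\lambda(x-z)$. On the segment $S=[z,x]\subseteq D$, the function $F$ has a Lipschitz constant $M$ for the maximum norm. As $f\ge F$, the lower limit in (4) is at least $F(z)$. Suppose it is larger. Then there are $\varepsilon>0$ and $\lambda_0\in\,]0,1[$ with $f(z_\lambda)\ge F(z_\lambda)+\varepsilon$ for $0<\lambda<\lambda_0$. Put

$$w=z_{\lambda_0/2},\qquad g=\delta_S+(M+1)\|\cdot-w\|_\infty .$$

The points of $S$ near $x$ lie in $\operatorname{ri}(\operatorname{dom} f)$, so (2) holds. For $y\in S$ we have

$$f(y)+g(y)\ge F(w)+\big(f(y)-F(y)\big)+\|y-w\|_\infty\ge F(w)+\min\{\varepsilon,\lambda_0\|x-z\|_\infty/2\}.$$

By Young's inequality and $f^*=F^*$, the right-hand side of (1) is at most $F(w)+g(w)=F(w)$. This contradicts (1). □

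**Corollary 1.** *A proper function $f$ with $\operatorname{ri}(\operatorname{dom} f)\ne\emptyset$ satisfies (1) for all proper convex $g$ fulfilling (2) if and only if it is radially almost convex.*

For piecewise affine functions, all these notions can be read from the cells. Call a cell $C$ *bad* if $f(z)>F(z)$ for some $z\in C\cap D$.

**Proposition 1.** *A proper piecewise affine function $f$ is*

*(i) almost convex if and only if it has no bad cell,*

*(ii) closely convex if and only if no bad cell $C$ satisfies $\operatorname{dom} f\subseteq\operatorname{aff}(C)$,*

*(iii) radially almost convex if and only if $\operatorname{ri}(\operatorname{dom} f)$ is non-empty and misses the affine hull of every bad cell,*

*(iv) nearly convex if and only if it is convex.*

*Proof.* Assertion (i) was noted after (3).

(ii) If $\operatorname{dom} f\subseteq\operatorname{aff}(C)$, then $f$ is lower semicontinuous at every $z\in C\cap D$. So $F(z)<r<f(z)$ puts $(z,r)$ in the set (3) but outside $\operatorname{cl}(\operatorname{epi} f)$. Conversely, the cells with $\operatorname{dom} f\subseteq\operatorname{aff}(C)$ cover a dense subset of $D$. If none of them is bad, then $F$ is finite and continuous on $D$ and equals $f$ on that subset. Hence the set (3) lies in $\operatorname{cl}(\operatorname{epi} f)$.

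(iii) Let $z\in C\cap D$ and $x\in\operatorname{aff}(C)\cap\operatorname{ri}(\operatorname{dom} f)$. Then $z+\lambda(x-z)\in C$ for small $\lambda$, so the limit in (4) is $f(z)$. Thus (4) implies that $C$ is not bad.

Conversely, assume the stated condition. A cell meeting $\operatorname{ri}(\operatorname{dom} f)$ is not bad, so $F$ is proper. Given $x$ and $z$ as in (4), the points $z+\lambda(x-z)$ lie in a single cell for all small $\lambda>0$. The affine hull of this cell contains $x$, so $f=F$ at these points. Now (4) follows from the continuity of $F$.

(iv) Let $f$ be nearly convex with constant $\alpha$. The intersection of $\operatorname{epi} f$ with a line is a finite union of points and intervals, and it has convex closure [2]. Between any two of its points it therefore omits at most finitely many. An omitted point could be written as $\alpha u+(1-\alpha)v$ with $u$ and $v$ nearby points of the intersection, which is impossible. The converse is clear. □

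## 4 The complexity of almost convexity and of its relaxations

We start with upper bounds, so that the later lower bounds can be seen to be sharp.

**Theorem 3.** *For piecewise affine functions, deciding convexity or near convexity is coNP-complete. Deciding almost convexity or close convexity is in $\Theta_2^p$, and deciding radial almost convexity is in $\Pi_2^p$.*

*Proof.* Given cells $C$ and $C_1,\dots,C_m\subseteq\operatorname{dom} f$, consider the system

$$x_i\in C_i,\quad\lambda_i>0,\quad\sum_i\lambda_i=1,\quad z=\sum_i\lambda_ix_i\in C,\quad\sum_i\lambda_if(x_i)<f(z).\tag{5}$$

In the variables $\lambda_i$ and $\lambda_ix_i$ it is linear, with some strict inequalities. Its solvability is therefore decidable in polynomial time.

The function $f$ fails to be convex exactly when (5) is solvable for some cells with $m=2$. So convexity is in coNP. For hardness, remove from $\mathbb R^n$ the $0$–$1$ vectors satisfying a formula. The remaining set is convex exactly when the formula is unsatisfiable. Proposition 1(iv) settles near convexity.

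The case $\operatorname{dom} f=\emptyset$ is detected by one NP query, so let $f$ be proper and put $e=\dim(\operatorname{dom} f)$. We claim that $C$ is bad if and only if (5) is solvable for some $m\le(n+2)^2$ cells with $\dim(C_1\cup\dots\cup C_m)=e$.

If (5) is solvable for such cells, then $z\in\operatorname{ri}(\operatorname{co}(\bigcup_iC_i))\subseteq D$ by Theorem 6.9 in [13], and $F(z)<f(z)$. Conversely, let $z\in C\cap D$ with $F(z)<f(z)$. By Carathéodory's theorem, $z$ is a convex combination of at most $n+2$ points for which the last inequality of (5) holds. Mix into it, with a small weight, the combination given by Lemma 1 for $X=\operatorname{dom} f$. The inequality persists, and the claim follows.

For each $e'\in\{0,\dots,n\}$, ask the following NP questions in parallel.

- Are there at most $n+1$ cells in $\operatorname{dom} f$ whose union has dimension at least $e'$?
- Is (5) solvable for some $C$ and at most $(n+2)^2$ cells $C_i$ whose union has dimension $e'$?
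- Is this so with, in addition, $\bigcup_iC_i\subseteq\operatorname{aff}(C)$?

The questions of the first kind determine $e$. By Proposition 1, the other two answers for $e'=e$ decide almost convexity and close convexity.

It remains to recognize in $\mathrm{NP}^{\mathrm{NP}}$ the functions that are not radially almost convex. With the oracle, compute $e$ and $\operatorname{aff}(\operatorname{dom} f)$. Accept if no cell in $\operatorname{dom} f$ has dimension $e$, since this means $\operatorname{ri}(\operatorname{dom} f)=\emptyset$.

A point $x\in\operatorname{dom} f$ lies in $\operatorname{ri}(\operatorname{dom} f)$ exactly when it is in the closure of no cell that misses $\operatorname{dom} f$ and meets $\operatorname{aff}(\operatorname{dom} f)$. This is a coNP condition that depends only on the cell of $x$. So guess cells $C$ and $C'$ with $\operatorname{aff}(C)\cap C'\ne\emptyset$. Accept if the oracle confirms that $C$ is bad and that $C'\subseteq\operatorname{ri}(\operatorname{dom} f)$. By Proposition 1(iii), this is correct. □

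*Remark 2.* When $\dim(\operatorname{dom} f)$ is known, the proof puts almost convexity in coNP. The additional cost found below is thus due to the use of *relative* interiors. For fixed $n$ there are polynomially many cells, and all the tests take polynomial time.

The following construction hides irregularities in the relative boundary of a set of higher dimension. Let $S_1,\dots,S_L\subseteq\{0,1\}^\nu$, not all empty, and declare each index *accepting* or *rejecting*. In $\mathbb R\times\mathbb R\times\mathbb R^\nu$ put

$$B_l=\begin{cases}\{(u,v,vb):u\in\mathbb R,\ v>0,\ b\in S_l\},&l\text{ accepting},\\ \{(u,v,vb):|u|>v>0,\ b\in S_l\},&l\text{ rejecting}.\end{cases}$$

Let $X$ consist of the non-zero vectors $(y^1,\dots,y^L)\in(\mathbb R^{\nu+2})^L$ whose last non-zero block $y^l$ belongs to $B_l$.

**Lemma 3.** *Let $l$ be the last index with $S_l\ne\emptyset$.*

*(i) If $l$ is rejecting, then $\operatorname{cl}(X)$ is not convex.*

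*(ii) If $|S_l|=1$, then $\operatorname{ri}(X)\ne\emptyset$. If in addition $l$ is accepting, then $X$ is almost convex.*

*Proof.* The blocks after the $l$-th vanish on $X$, and we omit them. Let $V$ be the space of the first $l-1$ blocks. Since $0\in\operatorname{cl}(B_l)$,

$$V\times B_l\subseteq X\subseteq V\times\operatorname{cl}(B_l).$$

In case (i), take $b\in S_l$. The points $(\pm2,1,b)$ lie in $B_l$, but their midpoint is not in $\operatorname{cl}(B_l)$.

In case (ii), let $S_l=\{b\}$. Then $B_l$ is a non-empty open subset of the plane $\{(u,v,vb):u,v\in\mathbb R\}$, so $V\times B_l\subseteq\operatorname{ri}(X)$. For accepting $l$, the set $B_l$ is an open half-plane. Hence $\operatorname{ri}(\operatorname{co}(X))=V\times B_l\subseteq X$. □

To apply the lemma, we have to make the last non-empty set a singleton.

**Theorem 4.** *For every problem $\mathcal L\in\Theta_2^p$ there is a randomized polynomial-time algorithm that maps an input $w$ to a formula in linear inequalities with coefficients $0,\pm1$. With probability at least $1-2^{-|w|-1}$, the set $X$ described by this formula has the following properties:*

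*(i) $\operatorname{ri}(X)\ne\emptyset$,*

*(ii) if $w\in\mathcal L$, then $\delta_X$ is almost convex,*

*(iii) if $w\notin\mathcal L$, then $\delta_X$ is not closely convex.*

*There is also a deterministic non-uniform reduction for which (i)–(iii) always hold.*

*Proof.* By Lemma 2(i), we can compute formulae $\varphi_1,\dots,\varphi_k$, with $\varphi_1$ satisfiable, such that $w\in\mathcal L$ exactly when the last satisfiable one has odd index. After padding, they all have $n$ variables, where $n$ depends only on $|w|$.

Let $r$ be the least even integer with $r\ge|w|+4$, and let $K=32r$. Identify $\{0,1\}^n$ with the field of order $2^n$ and choose a uniformly random polynomial $h$ of degree less than $r$ over it. Its values are uniform and $r$-wise independent. Put

$$T_{j,i}=\{a\in\{0,1\}^n:\varphi_j(a)\text{ is true and the first }i\text{ bits of }h(a)\text{ vanish}\}.$$

As indices we use the triples $(j,i,m)$ with $1\le j\le k$, $0\le i\le n$ and $1\le m\le K$, in lexicographic order. Such an index is accepting when $j$ is odd. Let $S_{(j,i,m)}$ be the set of strictly increasing $m$-tuples of elements of $T_{j,i}$.

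Membership in this set is tested by a circuit of polynomial size. Append the values of its gates to each tuple, and pad with zeros to a common length $\nu$. This does not change cardinalities, and each $S_l$ is now the set of solutions of a Boolean formula of polynomial size.

The set $X$ of Lemma 3 then has a description of polynomial size. Indeed, a block $(u,v,z)$ with $v>0$ has the form $(u,v,vb)$ exactly when every coordinate $z_c$ equals $0$ or $v$. In the formula for $S_l$ we replace the variable $b_c$ by the condition $z_c=v$.

Let $(j,i^*,m^*)$ be the last index with a non-empty set. Then $j$ is the index of the last satisfiable formula, $i^*$ is the largest $i$ with $T_{j,i}\ne\emptyset$, and $m^*=\min\{|T_{j,i^*}|,K\}$. This last set is a singleton whenever $|T_{j,i^*}|\le K$, and then Lemma 3 gives (i)–(iii).

The inequality $|T_{j,i^*}|\le K$ is certain if $|T_{j,0}|\le K$. Otherwise choose $i\le n$ with $\mu=2^{-i}|T_{j,0}|\in[8r,16r[$. Since $(r\mu+r^2)/\mu^2<1/4$, Lemma 2(iii) gives

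$$\Pr\big[\,0<|T_{j,i}|<2\mu\,\big]\ge1-2^{3-r}\ge1-2^{-|w|-1}.$$

On this event $i^*\ge i$, so $|T_{j,i^*}|\le|T_{j,i}|<K$.

Finally, there are $2^{|w|}$ inputs of a given length. By the union bound, one polynomial $h$ works for all of them, and it serves as advice. □

The lower bound applies to every conceivable improvement of Theorem 7 in [6].

**Corollary 2.** *Let $\mathcal C$ be a class of functions containing all proper almost convex piecewise affine functions. Suppose that (1) holds whenever $f\in\mathcal C$, $g$ is proper polyhedral convex and (2) is satisfied. Then membership of a piecewise affine function in $\mathcal C$ is $\Theta_2^p$-hard under non-uniform reductions.*

*Moreover, deciding almost convexity and deciding close convexity are $\Theta_2^p$-complete under such reductions. None of these problems is in coNP unless the polynomial hierarchy collapses.*

*Proof.* Use the non-uniform reduction of Theorem 4. If $w\in\mathcal L$, then $\delta_X\in\mathcal C$. If $w\notin\mathcal L$, then $\operatorname{ri}(X)\ne\emptyset$ and, by Remark 1, $\delta_X$ is not radially almost convex. Theorem 2 gives $\delta_X\notin\mathcal C$.

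The completeness statements follow from Theorems 3 and 4. If one of the problems were in coNP, we would have $\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$, which collapses the hierarchy [19]. □

The optimal hypothesis of Corollary 1 admits a stronger lower bound, and here the reduction is deterministic.

**Theorem 5.** *Deciding whether a piecewise affine function is radially almost convex is $\Pi_2^p$-complete. This remains true for indicator functions of dense sets with non-empty interior.*

*Proof.* By Theorem 3 we need only prove hardness. Given $\varphi(a,b)$ as in Lemma 2(ii), work in $\mathbb R^{1+n}\times\mathbb R^{1+m}$ with the planes

$$E_{a,b}=\{(s,sa,t,tb):s,t\in\mathbb R\}.$$

Define

$$Y=\{(s,sa,0,0):s>0,\ a\in\{0,1\}^n\}\ \cup\ \{(s,sa,t,tb):s\ne0,\ t\ne0,\ \varphi(a,b)\text{ is true}\},$$

where $a$ and $b$ range over $0$–$1$ vectors. As in the proof of Theorem 4, the set $Y$ has a description of polynomial size.

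Let $f$ be the indicator function of the complement of $Y$. This complement is dense, and its interior is the complement of $\operatorname{cl}(Y)$, which is dense too. Hence $F=0$ and $D$ is the whole space.

Suppose every $a$ has a $b$ with $\varphi(a,b)$. Then $\operatorname{cl}(Y)$ is the union of the planes $E_{a,b}$ with $\varphi(a,b)$ true. A line through a point outside $\operatorname{cl}(Y)$ meets each of these planes at most once, so (4) holds.

Suppose instead that some $a$ has no such $b$. Put $z=(1,a,0,0)$ and $x=-z$. The point $x$ lies in no plane $E_{a',b}$ with $a'\ne a$, and its first coordinate is negative. Thus $x\notin\operatorname{cl}(Y)$. But $z+\lambda(x-z)\in Y$ for $0<\lambda<1/2$, so (4) fails. □

We finish by explaining why Theorem 4 uses randomness. Think of $A\subseteq\{1,\dots,N\}$ as the unknown set of satisfying assignments of a formula. A deterministic *black-box* reduction from satisfiability would produce sets $X_A\subseteq\mathbb R^d$ as in the next statement, with $q$ and $d$ polynomial in $\log N$.

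**Theorem 6.** *Let $X_A\subseteq\mathbb R^d$ be given for all $A\subseteq\{1,\dots,N\}$. Suppose that, for each $y\in\mathbb R^d$, whether $y\in X_A$ can be decided deterministically with at most $q\ge1$ adaptive queries of the form "is $a\in A$?". If $X_A$ is almost convex exactly when $A\ne\emptyset$, then*

$$N\le6q^3(d+1)^4.$$

*Proof.* Put $s=q(d+1)$ and $e_0=\dim X_\emptyset$. Choose $y_0\in\operatorname{ri}(\operatorname{co}(X_\emptyset))\setminus X_\emptyset$, and a set $P\subseteq X_\emptyset$ for $y_0$ as in Lemma 1. Let $Z_0$ be the set of elements queried when the points of $P\cup\{y_0\}$ are tested with $A=\emptyset$. Then $|Z_0|\le2s^2$.

If $A$ is non-empty and misses $Z_0$, then $P\subseteq X_A$ and $y_0\notin X_A$. As $X_A$ is almost convex, this forces $\dim X_A>e_0$.

For $Z\supseteq Z_0$, put $e(Z)=\max\{\dim X_A:A\cap Z=\emptyset\}$. We show that if $e=e(Z)>e_0$, then adding at most $6s^3$ elements to $Z$ lowers $e(Z)$. After at most $d$ such steps we have $e(Z)=e_0$, so no non-empty $A$ misses $Z$. This yields $N\le2s^2+6ds^3\le6(d+1)s^3$, as asserted.

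For each $A$ missing $Z$ with $\dim X_A=e$, choose a set $\Delta\subseteq X_A$ of $e+1$ affinely independent points. Let $Q$ be the set of elements queried in testing them, and put $T=A\cap Q$. Then $|Q|\le s$, and $\Delta\subseteq X_{A'}$ whenever $A'\cap Q=T$. In particular $T\ne\emptyset$, because $e>e_0$.

Take a maximal family $(\Delta_j,Q_j,T_j)$, $j=1,\dots,m$, of such triples with pairwise disjoint sets $T_j$. By maximality, adding $\bigcup_jT_j$ to $Z$ lowers $e(Z)$. It therefore suffices to prove $m\le6s^2$.

Draw an arc from $j$ to $j'\ne j$ if $Q_j\cap T_{j'}\ne\emptyset$. All out-degrees are at most $s$, so every subgraph has a vertex of total degree at most $2s$. Hence there is an independent set $J$ with $|J|\ge m/(2s+1)$.

For non-empty $I\subseteq J$, put $A_I=\bigcup_{j\in I}T_j$. By independence, $X_{A_I}$ contains $\Delta_j$ for all $j\in I$, and its dimension is at most $e$. Taking $I=J$ shows that all the $\Delta_j$, $j\in J$, have the same affine hull $W$. Since $X_{A_I}$ is almost convex with affine hull $W$,

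$$\operatorname{co}\Big(\bigcup_{j\in I}\operatorname{ri}(\operatorname{co}(\Delta_j))\Big)\subseteq X_{A_I}.\tag{6}$$

As $e>e_0$, some hyperplane $H$ contains $X_\emptyset$ but not $W$. Choose $y_j\in\operatorname{ri}(\operatorname{co}(\Delta_j))\setminus H$ for each $j\in J$.

Suppose $|J|>2s$. Then at least $q(d+1)+1$ of the $y_j$ lie strictly on the same side of $H$. By Lemma 2(iv), their indices can be divided into parts $I_0,\dots,I_q$ such that the corresponding convex hulls share a point $y$. We have $y\notin X_\emptyset$ because $y\notin H$, while $y\in X_{A_{I_i}}$ for every $i$ by (6). The test of $y$ with $A=\emptyset$ must therefore query an element of each of the $q+1$ disjoint sets $A_{I_i}$. This is impossible.

Thus $|J|\le2s$, and $m\le2s(2s+1)\le6s^2$. □

*Remark 3.* With randomness the situation changes exponentially. For $N=2^n$, apply Lemma 3 with a first, rejecting index carrying a fixed non-empty set. Let the remaining indices be the accepting pairs $(i,m)$ from the proof of Theorem 4, built from $A$ in place of $\varphi_j$ and without gate variables. Then $q=32r$ and $d=O(n^2r^2)$. The set $X_\emptyset$ is never almost convex. For each fixed $A\ne\emptyset$, the set $X_A$ is almost convex with probability at least $1-2^{3-r}$.

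## 5 Conclusions

In Fenchel's theorem with arbitrary convex partners, almost convexity can be weakened to radial almost convexity and no further. For piecewise affine functions given by Boolean formulae, the passage from convexity to almost convexity and then to radial almost convexity raises the cost of recognition from coNP to $\Theta_2^p$ and then to $\Pi_2^p$. Every consequence of almost convexity that guarantees duality is $\Theta_2^p$-hard to test.

The $\Theta_2^p$ lower bounds were proved for randomized and for non-uniform reductions. We leave open whether almost convexity is $\Theta_2^p$-hard under deterministic uniform reductions. By Theorem 6, such a reduction could not be a black-box one.

## References

1. Ahmadi AA, Olshevsky A, Parrilo PA, Tsitsiklis JN (2013) NP-hardness of deciding convexity of quartic polynomials and related problems. Mathematical Programming 137:453–476
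2. Aleman A (1985) On some generalizations of convex sets and convex functions. L'Analyse Numérique et la Théorie de l'Approximation 14:1–6
3. Bellare M, Rompel J (1994) Randomness-efficient oblivious sampling. In: Proceedings of the 35th IEEE Symposium on Foundations of Computer Science, pp. 276–287
4. Blass A, Gurevich Y (1982) On the unique satisfiability problem. Information and Control 55:80–88
5. Bodirsky M, Jonsson P, von Oertzen T (2012) Essential convexity and complexity of semi-algebraic constraints. Logical Methods in Computer Science 8(4)
6. Boţ RI, Grad SM, Wanka G (2007) Almost convex functions: conjugacy and duality. In: Generalized Convexity and Related Topics. Springer, Berlin, pp. 101–114
7. Cucker F, Rosselló F (1992) On the complexity of some problems for the Blum, Shub & Smale model. In: LATIN '92. Springer, Berlin, pp. 117–129
8. Frenk JBG, Kassay G (2007) Lagrangian duality and cone convexlike functions. Journal of Optimization Theory and Applications 134:207–222
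9. Huy NQ, Nam NM, Yen ND (2023) Nearly convex optimal value functions and some related topics. arXiv:2303.07793
10. Moffat SM, Moursi WM, Wang X (2016) Nearly convex sets: fine properties and domains or ranges of subdifferentials of convex functions. Mathematical Programming 160:193–223
11. Nam NM, Thieu NN, Yen ND (2025) Near convexity and generalized differentiation. Journal of Convex Analysis 32(2):605–630
12. Papadimitriou CH, Zachos S (1983) Two remarks on the power of counting. In: Lecture Notes in Computer Science 145. Springer, Berlin, pp. 269–276
13. Rockafellar RT (1970) Convex analysis. Princeton University Press, Princeton
14. Stockmeyer LJ (1976) The polynomial-time hierarchy. Theoretical Computer Science 3:1–22
15. Tverberg H (1966) A generalization of Radon's theorem. Journal of the London Mathematical Society 41:123–128
16. Valiant LG, Vazirani VV (1986) NP is as easy as detecting unique solutions. Theoretical Computer Science 47:85–93
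17. Wagner KW (1987) More complicated questions about maxima and minima, and some closures of NP. Theoretical Computer Science 51:53–80
18. Wagner KW (1990) Bounded query classes. SIAM Journal on Computing 19:833–846
19. Yap CK (1983) Some consequences of non-uniform conditions on uniform classes. Theoretical Computer Science 26:287–300
20. Zheng R, Sakos I, Varvitsiotis A (2026) Recognizing signomial convexity is hard. arXiv:2610.01812
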